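# Optimal CUR Decompositions in NC: Derandomizing Volume Sampling in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition approximates a matrix $A$ by a product $CUR$, where $C$ consists of $c$ columns of $A$ and $R$ of $r$ rows. The known deterministic constructions of optimal size pick their columns one after another. We show that, for rational matrices, this is unnecessary. For every fixed $\eta>0$, we give a deterministic NC algorithm that finds a set of columns whose squared projection error, on any given target matrix, is at most $1+\eta$ times the mean error of volume sampling. As a consequence, for all $k<\operatorname{rank}(A)$ and $c,r\ge k$, one can compute in NC a decomposition with $\operatorname{rank}(U)\le k$ and
$$\|A-CUR\|_F^2\le\Big(1+(1+\eta)\Big(\frac{k}{c-k+1}+\frac{k}{r-k+1}\Big)\Big)\|A-A_k\|_F^2 ,$$
where $A_k$ is the best rank-$k$ approximation. Apart from $\eta$, this bound is best possible when $c=r=k$ and when $k=1$. Its excess term is asymptotically optimal as $c/k,r/k\to\infty$. The depth is polylogarithmic in the input length for all $k,c,r$ and all condition numbers. The work is polynomial, but not proportional to the input sparsity. The main tool is a parallel method of conditional expectations, for distributions with the half-plane property and costs that satisfy an analytic boundedness condition.

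## 1. Introduction

Let $A$ be an $m\times n$ matrix. A CUR decomposition of $A$ consists of a matrix $C$ of columns of $A$, a matrix $R$ of rows of $A$, and a small matrix $U$ with $A\approx CUR$. Its factors are actual data, which is its advantage over the singular value decomposition (SVD). The benchmark for its accuracy is the error of the truncated SVD,
$$\tau_k=\|A-A_k\|_F^2 .$$

**Definition 1.1 (The CUR problem).** Given $A$, an integer $1\le k<\operatorname{rank}(A)$ and budgets $c,r\ge k$, find at most $c$ columns $C$, at most $r$ rows $R$, and a matrix $U$ of rank at most $k$, so that the ratio $\|A-CUR\|_F^2/\tau_k$ is small.

Boutsidis and Woodruff [BW14] proved that $c,r=\Theta(k/\varepsilon)$ are the right budgets for the ratio $1+\varepsilon$. They also gave a deterministic polynomial-time algorithm.

Most of that algorithm is parallel. Its linear algebra can be done in polylogarithmic depth. Its adaptive sampling stage is derandomized by pairwise independence, so all candidates can be tested at once. The exception is the choice of the first $O(k)$ columns and rows, which takes $\Theta(k)$ dependent steps of the barrier method [BSS12, BDM14].

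The other main deterministic technique, derandomized volume sampling [DR10, GS12], also fixes one column at a time. So does classical pivoting, and Gaussian elimination with partial or complete pivoting is P-complete [Vav89]. This leaves three questions.

1. **Parallel CUR:** Can a CUR decomposition of optimal size and rank be computed deterministically in polylogarithmic depth?
2. **No oversampling:** Can this be done with exactly $k$ columns and rows, with the best possible ratio?
3. **Parallel derandomization:** Can the guarantee of volume sampling be obtained deterministically without conditioning on one column after another?

We answer all three affirmatively, up to a factor $1+\eta$ for any fixed $\eta>0$.

### 1.1 Outline

Subsection 1.2 states the results and Subsection 1.3 explains the method. Section 2 compares them with earlier work. Section 3 collects known tools and Section 4 develops new ones. Section 5 contains the general derandomization algorithm. Section 6 applies it to volume sampling, and Section 7 to CUR. Section 8 proves the lower bound.

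### 1.2 Summary of contributions

Inputs are rational, and $N$ denotes their total bit length. The slack $\eta\le 1$ is the reciprocal of an integer. We call a deterministic algorithm **parallel** if it is given by uniform Boolean circuits of size $\operatorname{poly}(N/\eta)$ and depth $\eta^{-1}\operatorname{polylog}(N/\eta)$. For constant $\eta$, and even for $\eta=1/\operatorname{polylog}N$, this is an NC algorithm.

For $S\subseteq[n]$, let $A_S$ be the corresponding columns and $P_S$ the orthogonal projector onto their span. *Volume sampling* draws a set $\mathbf S$ of $c$ columns with probability proportional to $\det(A_S^TA_S)$. Our first result derandomizes it.

**Theorem 1.2 (Restatement of Theorem 6.1).** There is a parallel algorithm that, given $A\in\mathbb Q^{m\times n}$, $B\in\mathbb Q^{m\times \ell}$ and $1\le c\le\operatorname{rank}(A)$, finds a set $S$ of $c$ linearly independent columns with
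$$\|B-P_SB\|_F^2\le(1+\eta)\,\mathbb E\,\|B-P_{\mathbf S}B\|_F^2 .$$
Its depth is $O(\eta^{-1}\log^4(N/\eta))$.

Because $B$ is arbitrary, the loss $1+\eta$ can be made to multiply only the excess over the SVD error.

**Theorem 1.3 (Restatement of Theorem 7.1).** There is a parallel algorithm that, given $A\in\mathbb Q^{m\times n}$, $1\le k<\operatorname{rank}(A)$ and $c,r\ge k$, solves the CUR problem with
$$\|A-CUR\|_F^2\le\Big(1+(1+\eta)\Big(\frac{k}{c-k+1}+\frac{k}{r-k+1}\Big)\Big)\tau_k .$$

Taking $\eta=1$ and $c=r=k-1+\lceil 4k/\varepsilon\rceil$ gives the ratio $1+\varepsilon$ in NC, however small $\varepsilon$ is. Taking $c=r=k$ gives at most $(1+\eta)(2k+1)$. Theorem 8.1 shows that no algorithm can guarantee a ratio below $2k+1$ in that case, or below $1+k/c+k/r$ in general.

We obtain three further results.

- In parallel, one can find exactly $k$ columns with ratio $(1+\eta)(k+1)$. The constant $k+1$ is optimal [DRVW06]. One can also find a $k\times k$ cross approximation, in which $U$ is the inverse of the intersection, with ratio $(1+\eta)(k+1)^2$ (Corollary 7.3).
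- In parallel, one can find $k$ rows of a rank-$k$ matrix in $\mathbb Q^{m\times k}$ that express the other rows with coefficients of total squared size at most $(1+\eta)k(m-k)$ (Corollary 6.3). Up to $\eta$, this is the maximum-volume bound behind rank-revealing QR [HP92, GE96].
- The general method also derandomizes upper-tail Chernoff bounds for fixed-size distributions with the half-plane property, given an oracle for the generating polynomial (Theorem 5.3). Random spanning trees are an example.

These are results about depth in exact arithmetic. We make no claim about work efficiency or floating-point stability.

### 1.3 Overview of techniques

#### 1.3.1 Tilting instead of conditioning

Let $\mu$ be a distribution on subsets of $[n]$, and let $f\ge0$ be a cost. The usual method of conditional expectations decides membership one element at a time. We make no decision until the end.

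We keep positive weights $w_1,\dots,w_n$ and consider the tilted distribution $\mu_w(S)\propto\mu(S)\prod_{i\in S}w_i$. Let $p_i$ be its marginals and $F(w)$ its mean cost. All weights are updated at once:
$$w_i\leftarrow w_i\,(1+\delta\sigma_i+\delta^2p_i),\qquad \sigma_i=\pm1 .$$
With independent random signs, this is a discretization of stochastic localization [Eld13, ES22]. To second order in $\delta$, the mean of $F$ does not change, while the mean of
$$V=\sum_i\sqrt{p_i(1-p_i)}$$
shrinks by a factor $1-\delta^2/8$. After $O(\delta^{-2}\log n)$ steps, $\mu_w$ is concentrated on one set, whose cost is then at most about $F(w)$.

#### 1.3.2 Why pairwise independence suffices

The second-order calculation uses only pairwise independence. There are therefore $O(n)$ sign vectors to try, and we can keep the best one.

The difficulty lies in the higher-order terms. One step can change the normalizing constant of $\mu_w$ by a factor exponential in $\delta n$. A direct Taylor estimate would require polynomially small $\delta$, and hence polynomially many steps.

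These large factors cancel in the ratios that we need. For volume sampling, we write $F$ as a sum of products of two functions, each of which maps a product of right half-planes into the right half-plane. By the Schwarz lemma, $|F|$ at most doubles when *every* weight is perturbed by a complex relative amount of at most $1/6$. The same holds for each term of $V$.

Cauchy's estimates now bound the relative error of a step by $O(\delta^4)$. The constant does not depend on $n$, on $c$, or on the matrix. Thus $\delta^2\approx\eta/\log n$ is small enough.

#### 1.3.3 From columns to CUR

We follow the plan of [BW14]: choose columns, fix a subspace of dimension at most $k$ in their span, and choose rows for that subspace. Each of the two choices is one call to Theorem 1.2.

## 2. Related work

Volume sampling and the optimal ratio $k+1$ are due to Deshpande, Rademacher, Vempala and Wang [DRVW06]. Deshpande and Rademacher [DR10] derandomized it by conditional expectations. Guruswami and Sinop [GS12] treated $c>k$ columns.

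Zamarashkin and Osinsky [ZO18] proved that cross approximations with ratio $(k+1)^2$ exist, and Cortinovis and Kressner [CK20] made this algorithmic. Faster deterministic selection rules appear in [Osi25, KO26], and [EKN26] is a recent survey. All these algorithms add or delete one index per stage.

| Reference | Output | Ratio | Deterministic | Dependent stages |
|---|---|---|---|---|
| [DR10] | $k$ columns | $k+1$ | yes | $k$ |
| [GS12] | $c$ columns | $1+\frac{k}{c-k+1}$ | yes | $c$ |
| [BW14] | CUR, $c,r=O(k/\varepsilon)$ | $1+\varepsilon$ | yes | $\Theta(k)$ |
| [CK20] | CUR, $c=r=k$ | $2k+2$ | yes | $\Theta(k)$ |
| [CK20] | $k\times k$ cross | $(k+1)^2$ | yes | $k$ |
| [AHL+23, ACV24] | approximate volume sample | – | no | polylog |
| Theorem 7.1 | CUR, any $c,r\ge k$ | $1+(1+\eta)\big(\frac k{c-k+1}+\frac k{r-k+1}\big)$ | yes | polylog |
| Corollary 7.3 | $k\times k$ cross | $(1+\eta)(k+1)^2$ | yes | polylog |

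*Table 1. Ratios refer to the squared Frobenius error, and $\eta$ is constant.*

Tournament pivoting [DGGX15] selects columns along a tree of logarithmic height. Each node runs a sequential selection of $k$ columns, and the error bounds multiply along the tree. We know of no published deterministic NC algorithm that selects exactly $k$ columns with even a polynomial ratio for unrestricted $k$.

The closest work in technique is on *randomized* parallel sampling. Anari, Huang, Liu, Vuong, Xu and Yu [AHL+23], together with [ACV24], use stochastic localization to sample determinantal distributions in RNC. Our process comes from there. The principle that a zero-free region bounds the response to tilting is used in [AASV21].

Walks with many short steps of limited independence are also known for product distributions. They appear in the generators of Chattopadhyay, Hatami, Hosseini and Lovett [CHHL19], who use a square-root potential, and in the parallel derandomization of Ghaffari, Grunau and Rozhoň [GGR23]. Our contribution is to make such a walk work for determinantal distributions and for costs that are ratios of determinants, with a loss of only $1+\eta$.

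## 3. Tools from existing literature

We write $w^S=\prod_{i\in S}w_i$ and $W=\operatorname{diag}(w)$. The symbol $\circ$ denotes the entrywise product, and $\mathbf 1$ is the all-ones vector. We put $\operatorname{vol}^2(M)=\det(M^TM)$. We write $e_j$ for the $j$th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of a matrix.

### 3.1 Parallel linear algebra

**Lemma 3.1.** (a) The characteristic polynomial, rank and pseudo-inverse of a rational matrix can be computed exactly in polynomial size and depth $O(\log^2N)$.

(b) Given $A$, $k<\operatorname{rank}(A)$ and a rational $\zeta>0$, one can compute in NC a rational orthogonal projector $\Pi$ of rank $k$ with $\|A-A\Pi\|_F^2\le(1+\zeta)\tau_k$.

*Proof.* For the characteristic polynomial, see [Csa76, BCP83]. The rank and pseudo-inverse of $M$ are obtained from the characteristic polynomial of $M^TM$ by the Cayley–Hamilton theorem.

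For (b), we use the known fact that a spectral decomposition of a rational symmetric matrix can be approximated to polynomially many bits in NC. See [JJUW11], which rests on the root-finding algorithms of [BFKT88, Nef94].

The product of the nonzero eigenvalues of an integer Gram matrix is a positive integer. Clearing denominators therefore gives $\tau_k\ge2^{-\operatorname{poly}(N)}$. Decompose $A^TA$ to precision $\zeta2^{-\operatorname{poly}(N)}$, and let $\Pi$ project onto the span of the $k$ leading computed vectors. ∎

### 3.2 Volume sampling

For a vector $b$, the Cauchy–Binet formula gives
$$Z_{A,c}(w):=\sum_{|S|=c}\operatorname{vol}^2(A_S)\,w^S=e_c(AWA^T),\tag{3.1}$$
$$\sum_{|S|=c}\operatorname{vol}^2([A_S,b])\,w^S=e_{c+1}(AWA^T+bb^T)-e_{c+1}(AWA^T).\tag{3.2}$$
Also $\operatorname{vol}^2([A_S,b])=\operatorname{vol}^2(A_S)\,\|b-P_Sb\|^2$.

The next bound combines the counting argument of [GS12] with a formula and a monotonicity observation from [BBC20].

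**Lemma 3.2.** Let $1\le k\le c\le\operatorname{rank}(A)$, and let $\mathbf S$ be a volume sample of size $c$. For every matrix $X$ with $n$ rows,
$$\mathbb E\,\|(I-P_{\mathbf S})AX\|_F^2\le\frac{\|X\|_F^2\,\tau_k}{c-k+1}.$$

*Proof.* It suffices to treat one column $x$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $AA^T$, with orthonormal eigenvectors $u_i$. Write $\lambda_{-i}$ for the list without $\lambda_i$.

At $w=\mathbf 1$, the right side of (3.2) equals $\sum_i(u_i^Tb)^2e_c(\lambda_{-i})$. For $b=Ax$ we have $(u_i^Tb)^2=\lambda_i\xi_i^2$, where $\sum_i\xi_i^2\le\|x\|^2$. The expectation is therefore at most
$$\|x\|^2\max_i\frac{\lambda_ie_c(\lambda_{-i})}{e_c(\lambda)} .$$
The maximum is attained at $i=1$, because for $i>1$,
$$\lambda_1e_c(\lambda_{-1})-\lambda_ie_c(\lambda_{-i})=(\lambda_1-\lambda_i)\,e_c(\lambda_{-1,-i})\ge0 .$$
Every $c$-set that avoids the index $1$ contains at least $c-k+1$ indices larger than $k$. Hence $(c-k+1)\,e_c(\lambda_{-1})\le\tau_k\,e_{c-1}(\lambda_{-1})$. Finally, $\lambda_1e_{c-1}(\lambda_{-1})\le e_c(\lambda)$. ∎

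### 3.3 The half-plane property

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. A polynomial has the *half-plane property* if it has no zero in $\mathbb H^n$ [COSW04]. We call $h$ a *Herglotz function* if it is holomorphic on $\mathbb H^n$, takes values in $\mathbb H$, and is real at real points. The reciprocal of a Herglotz function is Herglotz.

The following three facts are standard.

**Lemma 3.3.** For every real matrix $A$, the polynomial $Z_{A,c}$ is identically zero or has the half-plane property.

*Proof.* On $\mathbb H^{n+1}$, the matrix $tI+AWA^T$ has positive definite Hermitian part, so its determinant is nonzero. Differentiate the determinant $m-c$ times in $t$ and set $t=0$. By the Gauss–Lucas and Hurwitz theorems, each operation preserves the half-plane property or gives the zero polynomial. The result is $(m-c)!\,Z_{A,c}$. If $c>m$, then $Z_{A,c}=0$. ∎

**Lemma 3.4.** Let $q$ and $g$ be nonzero polynomials with nonnegative coefficients. If $q(w)+u\,g(w)$ has the half-plane property in $(w,u)$, then $q/g$ is Herglotz.

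*Proof.* Letting $u\to0$ and $u\to\infty$, Hurwitz's theorem shows that $q$ and $g$ have no zeros in $\mathbb H^n$. If $\operatorname{Re}(q/g)<0$ at some point, then $u=-q/g\in\mathbb H$ gives a zero of $q+ug$. So $\operatorname{Re}(q/g)\ge0$. It is positive at $\mathbf 1$, and hence everywhere by the minimum principle. ∎

For positive $w$ and $0<\rho<1$, define the polydisc
$$D_\rho(w)=\{z\in\mathbb C^n:\ |z_i-w_i|\le\rho\,w_i\text{ for all }i\}\subset\mathbb H^n .$$

**Lemma 3.5.** If $h$ is Herglotz and $z\in D_\rho(w)$, then $|\log h(z)-\log h(w)|\le\log\frac{1+\rho}{1-\rho}$.

*Proof.* The function $\phi(t)=h(w+t(z-w)/\rho)/h(w)$ maps the open unit disc into $\mathbb H$, and $\phi(0)=1$. By the Schwarz lemma, $\phi(\rho)=\frac{1+\xi}{1-\xi}$ with $|\xi|\le\rho$. The power series of $\log\frac{1+\xi}{1-\xi}$ has nonnegative coefficients, which gives the bound. ∎

### 3.4 Pairwise independent signs

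Take a Sylvester–Hadamard matrix of order between $n$ and $2n$, and keep its first $n$ columns. Let $\Sigma$ be the list of the resulting rows and their negatives. Then $|\Sigma|\le4n$, and $\Sigma$ is invariant under $\sigma\mapsto-\sigma$. For uniform $\sigma\in\Sigma$ and $i\ne j$, we have $\mathbb E_\sigma[\sigma_i\sigma_j]=0$.

## 4. New tools for parallel subset selection

For $\mu:2^{[n]}\to\mathbb R_{\ge0}$, let $Z_\mu(w)=\sum_S\mu(S)w^S$. Throughout Sections 4 and 5 we assume that $Z_\mu$ has the half-plane property. For positive $w$, define
$$\mu_w(S)=\frac{\mu(S)w^S}{Z_\mu(w)},\qquad p_i(w)=\Pr_{\mu_w}[i\in\mathbf S]=\frac{w_i\,\partial_iZ_\mu(w)}{Z_\mu(w)},\qquad v_i=\sqrt{p_i(1-p_i)} .$$

### 4.1 Tame functions

**Definition 4.1.** Let $G$ be holomorphic on $\mathbb H^n$ and nonnegative at real points. We say that $G$ is *$\rho$-tame at $w$* if $|G(z)|\le2G(w)$ for all $z\in D_\rho(w)$.

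Nonnegative combinations of $\rho$-tame functions are $\rho$-tame, however many terms they have. Tameness is also preserved when $\rho$ decreases.

**Lemma 4.2.** At every positive $w$:

(a) a product of two Herglotz functions is $\frac16$-tame;

(b) each $v_i$ is $\frac16$-tame;

(c) if $\rho\le\frac1{10}$, then $|p_i(z)|\le(1+8\rho)\,p_i(w)$ on $D_\rho(w)$.

*Proof.* Part (a) follows from Lemma 3.5, since $(7/5)^2\le2$.

For the other parts, write $Z_\mu=q+w_ig$, where $q$ and $g$ do not involve $w_i$. If $q$ or $g$ is identically zero, then $p_i$ is constant and $v_i=0$, so there is nothing to prove.

Otherwise $q/g$ is Herglotz by Lemma 3.4. Put $\theta(z)=\log z_i-\log(q/g)(z)$. Then
$$p_i=\frac1{1+e^{-\theta}},\qquad v_i=\frac1{2\cosh(\theta/2)} .$$
Since $|\operatorname{Im}\theta|<\pi$, the second formula extends $v_i$ holomorphically to $\mathbb H^n$. For $z\in D_\rho(w)$, let $\chi=\theta(z)-\theta(w)$. Lemma 3.5 and the bound $|\log(z_i/w_i)|\le-\log(1-\rho)$ give
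$$e^{|\chi|}\le\frac{1+\rho}{(1-\rho)^2}.$$

For (b), take $\rho=1/6$, so that $e^{|\chi|}\le1.68$. Then
$$\frac{v_i(w)}{v_i(z)}=\cosh\frac\chi2+\tanh\frac{\theta(w)}2\,\sinh\frac\chi2$$
differs from $1$ by at most $e^{|\chi|/2}-1<0.3$. Hence $|v_i(z)|\le 2v_i(w)$.

For (c), we have $|e^{-\chi}-1|\le e^{|\chi|}-1\le4\rho$. Therefore $|1+e^{-\theta(z)}|\ge(1-4\rho)(1+e^{-\theta(w)})$. Finally, $1/(1-4\rho)\le1+8\rho$. ∎

### 4.2 One pairwise independent step

Define the operator
$$\mathcal LG=\sum_{j=1}^n\Big(\tfrac12w_j^2\,\partial_j^2G+p_j\,w_j\,\partial_jG\Big).$$
The error term in the next lemma does not depend on $n$.

**Lemma 4.3.** Let $G$ be $\rho$-tame at $w$, and let $0<\delta\le\rho/4$. Let $\tilde p\in[0,1]^n$ satisfy $\|\tilde p-p(w)\|_\infty\le\delta^2$. Put $w^\sigma=w\circ(\mathbf 1+\delta\sigma+\delta^2\tilde p)$. Then
$$\mathbb E_{\sigma\in\Sigma}\,G(w^\sigma)\le G(w)+\delta^2\,\mathcal LG(w)+\frac{45\,\delta^4}{\rho^4}\,G(w).$$

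*Proof.* Consider the function of one complex variable
$$g(t)=\mathbb E_\sigma\,G\big(w\circ(\mathbf 1+t\sigma+t^2\tilde p)\big).$$
For $|t|\le\rho/2$, all arguments lie in $D_\rho(w)$, so $|g(t)|\le2G(w)$. Since $\Sigma$ is symmetric, $g$ is even. Write $g(t)=\sum_jg_{2j}t^{2j}$, with $g_0=G(w)$. By Cauchy's estimates,
$$\sum_{j\ge2}|g_{2j}|\,\delta^{2j}\le2G(w)\sum_{j\ge2}(2\delta/\rho)^{2j}\le\frac{43\,\delta^4}{\rho^4}\,G(w).$$
Pairwise independence removes the mixed second derivatives from $g_2$. Thus
$$g_2=\mathcal LG(w)+\sum_j(\tilde p_j-p_j)\,w_j\,\partial_jG(w).$$
The last sum is the derivative of $G$ in the direction $w\circ(\tilde p-p)$. Cauchy's estimate bounds it by $2\delta^2G(w)/\rho$. Adding the terms at $t=\delta$ proves the claim. ∎

### 4.3 Two potentials

**Lemma 4.4.** For every set function $\nu$, we have $\mathcal L(Z_\nu/Z_\mu)=0$. Moreover, $\mathcal Lv_i\le-v_i/8$ for every $i$.

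*Proof.* Let $F=Z_\nu/Z_\mu$. Both polynomials are affine in $w_j$. Differentiating $Z_\nu=FZ_\mu$ twice in $w_j$ gives
$$0=Z_\mu\,\partial_j^2F+2\,\partial_jZ_\mu\,\partial_jF .$$
Multiply by $w_j^2/(2Z_\mu)$ and sum over $j$ to get $\mathcal LF=0$.

The marginal $p_i$ is such a ratio, so $\mathcal Lp_i=0$. We may assume $0<p_i<1$, since otherwise $v_i$ is identically zero. The function $\psi(p)=\sqrt{p(1-p)}$ satisfies $\psi''=-1/(4\psi^3)$. Also $w_i\partial_ip_i=p_i(1-p_i)=v_i^2$. By the chain rule,
$$\mathcal Lv_i=\tfrac12\psi''(p_i)\sum_j(w_j\partial_jp_i)^2\le-\frac{v_i^4}{8v_i^3}=-\frac{v_i}8 .\qquad∎$$

## 5. A parallel method of conditional expectations

We are given two nonnegative set functions $\mu$ and $\nu$ through oracles for $Z_\mu$ and $Z_\nu$. By averaging, some set has $\nu(S)/\mu(S)\le Z_\nu(\mathbf 1)/Z_\mu(\mathbf 1)$. We find a set that is almost as good. When $\nu=\mu f$, the right side is the mean of the cost $f$.

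Define
$$F(w)=\frac{Z_\nu(w)/Z_\mu(w)}{Z_\nu(\mathbf 1)/Z_\mu(\mathbf 1)},\qquad V(w)=\sum_iv_i(w),$$
with $F=0$ if $\nu=0$.

### 5.1 Algorithm description

The parameters are $\eta\le1$ and a radius $\rho\le1/6$. Put $\gamma=\eta/4$ and $\Lambda=\lceil\log_2(n/\gamma^2)\rceil$. Let $\delta$ be the largest power of two with $\delta^2\le\gamma\rho^4/(1440\Lambda)$. Set
$$T=\frac{16\Lambda}{\delta^2},\qquad\kappa=\frac{45\,\delta^4}{\rho^4},\qquad\Phi_t=F+\frac\gamma n\Big(1+\frac{\delta^2}{16}\Big)^tV .$$
These choices give
$$\delta\le\rho/4,\qquad\kappa\le\delta^2/16,\qquad2\kappa T\le\gamma.\tag{5.1}$$

> **Algorithm 1: Deterministic parallel localization**
>
> 1. Set $w=\mathbf 1$.
> 2. For $t=1,\dots,T$:
>    - Round each $p_i(w)$ down to a multiple $\tilde p_i$ of $\delta^2$.
>    - For all $\sigma\in\Sigma$ in parallel, form $w^\sigma=w\circ(\mathbf 1+\delta\sigma+\delta^2\tilde p)$ and compute $\Phi_t(w^\sigma)$ to additive accuracy $\kappa/2$.
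>    - Replace $w$ by the candidate with the smallest computed value.
> 3. Return $S=\{i:p_i(w)>1/2\}$.

### 5.2 Running time analysis

There are $T=O(\eta^{-1}\rho^{-4}\log^2(2n/\eta))$ iterations. Marginals are obtained from the identity
$$1-p_i(w)=\frac{Z_\mu(w)|_{w_i=0}}{Z_\mu(w)} .$$
So each iteration needs $O(n^2)$ oracle evaluations, in two nonadaptive batches.

Each update multiplies a weight by a multiple of $\delta^4$ in $(0,2)$. All weights therefore have $O(T\log(1/\delta))$ bits. The remaining operations are arithmetic, approximate square roots, and a minimum over at most $4n$ numbers.

Suppose that both oracles have circuits of polynomial size and log-squared depth. For $\rho=1/6$, Algorithm 1 then has size $\operatorname{poly}(N/\eta)$ and depth $O(\eta^{-1}\log^4(N/\eta))$.

### 5.3 Error bounds

**Theorem 5.1.** Suppose that $Z_\mu$ has the half-plane property, and that $F$ is $\rho$-tame at every positive $w$ with $F(w)\le2$. Then Algorithm 1 returns a set $S$ with $\mu(S)>0$ and
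$$\frac{\nu(S)}{\mu(S)}\le(1+\eta)\,\frac{Z_\nu(\mathbf 1)}{Z_\mu(\mathbf 1)} .$$

#### 5.3.1 Intermediate results

Let $w^{(t)}$ be the weight vector after $t$ iterations.

**Lemma 5.2.** Under the hypotheses of Theorem 5.1, $\Phi_t(w^{(t)})\le e^\gamma(1+2\kappa)^t\le e^{2\gamma}$ for all $0\le t\le T$.

*Proof.* The second inequality follows from (5.1). We prove the first by induction. For $t=0$, we have $\Phi_0(\mathbf 1)\le1+\gamma/2$, because $V\le n/2$.

Assume the claim for $t<T$, and write $w=w^{(t)}$. Then $F(w)\le e^{2\gamma}<2$, so $F$ is $\rho$-tame at $w$. Each $v_i$ is $\rho$-tame at $w$ by Lemma 4.2. Lemmas 4.3 and 4.4 give
$$\mathbb E_\sigma F(w^\sigma)\le(1+\kappa)F(w),$$
$$\mathbb E_\sigma V(w^\sigma)\le\Big(1-\frac{\delta^2}8+\kappa\Big)V(w)\le\Big(1-\frac{\delta^2}{16}\Big)V(w).$$
The decrease in $V$ pays for the increase in its coefficient. Hence $\mathbb E_\sigma\Phi_{t+1}(w^\sigma)\le(1+\kappa)\Phi_t(w)$.

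The chosen candidate is within $\kappa$ of the best one. Therefore
$$\Phi_{t+1}(w^{(t+1)})\le(1+\kappa)\,e^\gamma(1+2\kappa)^t+\kappa\le e^\gamma(1+2\kappa)^{t+1}.\qquad∎$$

#### 5.3.2 Proof of Theorem 5.1

Let $w=w^{(T)}$. The coefficient of $V$ in $\Phi_T$ is at least $(\gamma/n)2^\Lambda\ge1/\gamma$. By Lemma 5.2,
$$F(w)+V(w)/\gamma\le e^{2\gamma}.$$
Since $1/\gamma\ge4>e^{2\gamma}$, this gives $V(w)<1$ and $F(w)\le e^{2\gamma}(1-V(w))$.

A sample from $\mu_w$ disagrees with $S$ on the element $i$ with probability $\min(p_i,1-p_i)\le v_i$. By the union bound, $\mu_w(S)\ge1-V(w)>0$. In particular, $\mu(S)>0$.

Since $\nu(S)w^S\le Z_\nu(w)$, we conclude that
$$\frac{\nu(S)}{\mu(S)}\le\frac{Z_\nu(w)}{(1-V(w))\,Z_\mu(w)}\le e^{2\gamma}\,\frac{Z_\nu(\mathbf 1)}{Z_\mu(\mathbf 1)} .$$
Finally, $e^{2\gamma}=e^{\eta/2}\le1+\eta$. ∎

### 5.4 Linear constraints

The following application is not needed for CUR. It shows that the method also handles exponential moments. For $a\in[0,1]^n$, write $a(S)=\sum_{i\in S}a_i$.

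**Theorem 5.3.** Suppose that $Z_\mu$ is homogeneous and has the half-plane property. Let $a_1,\dots,a_M\in[0,1]^n$ and $0<\varepsilon\le1$ be rational, and put $L=\lceil\log_2(2M)\rceil$. With $O(\varepsilon^{-4}L^4\log^2(2n))$ rounds of $\operatorname{poly}(n,M)$ evaluations of $Z_\mu$, one can deterministically find $S$ with $\mu(S)>0$ and
$$a_j(S)\le(1+\varepsilon)^2\,\mathbb E_{\mu_{\mathbf 1}}a_j(\mathbf S)+2L/\varepsilon\qquad\text{for all }j .$$

*Proof.* Let $m_j=\mathbb E\,a_j(\mathbf S)$ and $\varepsilon_j=\min\{\varepsilon,L/(\varepsilon m_j)\}$, with $\varepsilon_j=\varepsilon$ if $m_j=0$. Define $f_j(S)=\prod_{i\in S}(1+\varepsilon_ja_{ji})$. Its tilted mean is
$$F_j(w)=\frac{Z_\mu(w\circ(\mathbf 1+\varepsilon_ja_j))}{Z_\mu(w)}=\prod_{i=1}^n\big(1+\varepsilon_ja_{ji}\,p_i(w^{[i]})\big).$$
Here $w^{[i]}$ is obtained from $w$ by multiplying each coordinate $l<i$ by $1+\varepsilon_ja_{jl}$.

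For a homogeneous polynomial with the half-plane property, $p_i$ is nonincreasing in $w_l$ whenever $l\ne i$. This is the Rayleigh property [BBL09]. Hence $F_j(\mathbf 1)\le e^{\varepsilon_jm_j}\le e^{L/\varepsilon}$.

Take $\nu=\mu\sum_jf_j/F_j(\mathbf 1)$, so that $F=\frac1M\sum_jF_j/F_j(\mathbf 1)$. If $F(w)\le2$, then $F_j(w)\le2Me^{L/\varepsilon}\le e^{2L/\varepsilon}$. Put $\rho=\varepsilon/(24L)$. For $z\in D_\rho(w)$, the product formula, Lemma 4.2(c) and Bernoulli's inequality give
$$|F_j(z)|\le F_j(w)^{1+8\rho}\le e^{2/3}F_j(w)\le2F_j(w).$$

So Theorem 5.1 applies with $\eta=1$. It returns a set with $f_j(S)\le2MF_j(\mathbf 1)\le e^{L+\varepsilon_jm_j}$ for all $j$. We have $f_j(S)\ge(1+\varepsilon_j)^{a_j(S)}$ and $\log(1+\varepsilon_j)\ge\varepsilon_j/(1+\varepsilon)$. Therefore
$$a_j(S)\le(1+\varepsilon)(m_j+L/\varepsilon_j).$$
The claim follows from $L/\varepsilon_j\le L/\varepsilon+\varepsilon m_j$. ∎

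For volume sampling and for weighted random spanning trees, $Z_\mu$ is computed by determinants. For constant $\varepsilon$, Theorem 5.3 then gives an NC algorithm.

## 6. Volume sampling in NC

It remains to show that the costs arising in matrix approximation are tame.

### 6.1 Orthogonal projection

**Theorem 6.1.** Let $A\in\mathbb Q^{m\times n}$, $B\in\mathbb Q^{m\times \ell}$ and $1\le c\le\operatorname{rank}(A)$. A parallel algorithm of depth $O(\eta^{-1}\log^4(N/\eta))$ finds a set $S$ of $c$ linearly independent columns with
$$\|B-P_SB\|_F^2\le(1+\eta)\,\mathbb E\,\|B-P_{\mathbf S}B\|_F^2,$$
where $\mathbf S$ is a volume sample of size $c$.

*Proof.* On sets of size $c$, put
$$\mu(S)=\operatorname{vol}^2(A_S),\qquad\nu(S)=\sum_b\operatorname{vol}^2([A_S,b])=\mu(S)\,\|B-P_SB\|_F^2,$$
where $b$ ranges over the columns of $B$. Both functions vanish on other sets.

The polynomial $Z_\mu=Z_{A,c}$ has the half-plane property by Lemma 3.3. By (3.1), (3.2) and Lemma 3.1, both oracles have polynomial size and log-squared depth.

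To verify tameness, fix $b$ and define
$$g_j(w)=\sum_{|S|=j}\operatorname{vol}^2([A_S,b])\,w^S .$$
If $g_c$ is identically zero, then $b$ contributes nothing. Otherwise $b\ne0$, and $g_{c-1}$ is not identically zero.

Let $\hat b=b/\|b\|$ and $A'=(I-\hat b\hat b^T)A$. Then $g_j=\|b\|^2Z_{A',j}$, and $\hat b$ is orthogonal to the columns of $A'$. Splitting sets according to whether they contain the appended column gives
$$Z_\mu(w)+u\,g_{c-1}(w)=Z_{[A,b],c}(w,u),$$
$$g_c(w)+u\,g_{c-1}(w)=\|b\|^2\,Z_{[A',\hat b],c}(w,u).$$
By Lemmas 3.3 and 3.4, both $Z_\mu/g_{c-1}$ and $g_c/g_{c-1}$ are Herglotz. Hence
$$\frac{g_c}{Z_\mu}=\frac{g_c}{g_{c-1}}\cdot\frac{g_{c-1}}{Z_\mu}$$
is a product of two Herglotz functions. It is $\frac16$-tame everywhere by Lemma 4.2(a), and so is the sum over $b$. Apply Theorem 5.1 and the analysis of Section 5.2. ∎

### 6.2 Interpolation

In this subsection, $X_I$ denotes the *rows* of $X$ indexed by $I$. The corresponding bound in expectation is due to Dereziński and Warmuth [DW17].

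**Theorem 6.2.** Let $X\in\mathbb Q^{m\times k}$ have rank $k$, and let $B\in\mathbb Q^{m\times \ell}$. A parallel algorithm finds a set $I$ of $k$ rows such that $X_I$ is invertible and
$$\|B-XX_I^{-1}B_I\|_F^2\le(1+\eta)(k+1)\,\|B-XX^\dagger B\|_F^2 .$$

*Proof.* On $k$-sets, let $\mu(I)=\det(X_I)^2$. Then $Z_\mu=\det(X^TWX)$ has the half-plane property.

Columns of $B$ in the range of $X$ contribute zero to both sides. For every other column $b$, let $Y=[X,b]$, with rows $y_j^T$. Define
$$\nu_b(I)=\sum_{j\notin I}\det(Y_{I\cup\{j\}})^2,\qquad q(w)=\det(Y^TWY).$$
When $\mu(I)>0$, the Schur complement formula gives $\nu_b(I)/\mu(I)=\|b-XX_I^{-1}b_I\|^2$.

By Cauchy–Binet, $Z_{\nu_b}=\sum_j\partial_jq$. Put $K(w)=(Y^TWY)^{-1}$. Then $\partial_jq/q=y_j^TKy_j$ and $Z_\mu/q=K_{k+1,k+1}$. Thus
$$\frac{Z_{\nu_b}}{Z_\mu}=\sum_j\frac{y_j^TKy_j}{K_{k+1,k+1}} .$$

On $\mathbb H^m$, the matrix $Y^TWY$ has positive definite Hermitian part, and so does its inverse. Hence $y^TKy$ is Herglotz for every real $y\ne0$. By Lemma 4.2(a), the displayed function is $\frac16$-tame.

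At $w=\mathbf 1$, its numerators sum to $k+1$, and $1/K_{k+1,k+1}=\|b-XX^\dagger b\|^2$. Apply Theorem 5.1 with $\nu=\sum_b\nu_b$. The oracles are computed by Lemma 3.1(a). ∎

**Corollary 6.3.** For $X\in\mathbb Q^{m\times k}$ of rank $k$, a parallel algorithm finds $k$ rows $I$ with $\|X_{I^c}X_I^{-1}\|_F^2\le(1+\eta)\,k(m-k)$.

*Proof.* Apply Theorem 6.2 with slack $\eta/2$, taking $B$ to be the identity matrix. The left side equals $m-k+\|X_{I^c}X_I^{-1}\|_F^2$. The right side equals $(1+\eta/2)(k+1)(m-k)$. Subtract $m-k$ and use $k+1\le2k$. ∎

## 7. CUR in NC

### 7.1 Algorithm description

Write $\mathrm{Select}(A,B,c)$ for the algorithm of Theorem 6.1, run with slack $\eta/2$ and with $\min\{c,\operatorname{rank}(A)\}$ columns.

> **Algorithm 2: Deterministic parallel CUR**
>
> **Input:** a rational matrix $A$, integers $1\le k<\operatorname{rank}(A)$ and $c,r\ge k$, and the slack $\eta$.
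>
> 1. **Construct $C$.** Compute a projector $\Pi_1$ by Lemma 3.1(b), with $\zeta=\eta/(2c)$. Let $C$ consist of the columns returned by $\mathrm{Select}(A,A\Pi_1,c)$.
> 2. **Construct $R$.** Let $Y=CC^\dagger A\Pi_1$ and $\Pi_2=YY^\dagger$. Let $R^T$ consist of the columns returned by $\mathrm{Select}(A^T,A^T\Pi_2,r)$.
> 3. **Construct $U$.** Return $U=C^\dagger\,\Pi_2A\,R^\dagger$.

### 7.2 Running time analysis

Algorithm 2 uses one approximate spectral decomposition and two calls to Theorem 6.1. It also uses a constant number of ranks, products and pseudo-inverses. All intermediate matrices are rational and have polynomial bit length. The size is therefore $\operatorname{poly}(N/\eta)$, and the depth is $\eta^{-1}\operatorname{polylog}(N/\eta)$.

### 7.3 Error bounds

Put $\alpha=k/(c-k+1)$ and $\beta=k/(r-k+1)$.

**Theorem 7.1.** Algorithm 2 is a parallel algorithm. It returns at most $c$ columns, at most $r$ rows, and a matrix $U$ of rank at most $k$, with
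$$\|A-CUR\|_F^2\le\big(1+(1+\eta)(\alpha+\beta)\big)\,\tau_k .$$

#### 7.3.1 Intermediate results

Let $\Pi$ be an orthogonal projector of rank at most $k$. By Theorem 6.1 and Lemma 3.2, the set $S=\mathrm{Select}(A,A\Pi,c)$ satisfies
$$\|(I-P_S)A\Pi\|_F^2\le(1+\eta/2)\,\alpha\,\tau_k.\tag{7.1}$$
This also holds when $c>\operatorname{rank}(A)$, since the left side is then zero.

**Lemma 7.2.** The projector $\Pi_2$ has rank at most $k$, its range lies in the range of $C$, and
$$\|A-\Pi_2A\|_F^2\le\big(1+(1+\eta)\alpha\big)\,\tau_k .$$

*Proof.* The first two claims follow from the definition of $Y$. The columns of $Y$ lie in the range of $\Pi_2$, so $\|A-\Pi_2A\|_F\le\|A-Y\|_F$. By the Pythagorean theorem and (7.1),
$$\|A-Y\|_F^2=\|A(I-\Pi_1)\|_F^2+\|(I-CC^\dagger)A\Pi_1\|_F^2\le\big(1+\zeta+(1+\eta/2)\alpha\big)\tau_k .$$
Since $\alpha\ge1/c$, we have $\zeta\le\eta\alpha/2$. ∎

#### 7.3.2 Proof of Theorem 7.1

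By Lemma 7.2, $\operatorname{rank}(U)\le k$ and $CUR=\Pi_2AR^\dagger R$. Hence
$$\|A-CUR\|_F^2=\|A-\Pi_2A\|_F^2+\|\Pi_2A(I-R^\dagger R)\|_F^2 .$$
Lemma 7.2 bounds the first term. Inequality (7.1), applied to $A^T$, $\Pi_2$ and $r$, bounds the second by $(1+\eta/2)\beta\tau_k$. ∎

### 7.4 Exactly $k$ columns and rows

**Corollary 7.3.** Let $A$ be rational and $1\le k<\operatorname{rank}(A)$. A parallel algorithm finds $k$ columns $C=A(:,J)$ and $k$ rows $R=A(I,:)$ such that $A(I,J)$ is invertible and
$$\|A-CC^\dagger A\|_F^2\le(1+\eta)(k+1)\,\tau_k,\qquad\|A-C\,A(I,J)^{-1}R\|_F^2\le(1+\eta)(k+1)^2\,\tau_k .$$

*Proof.* Run Step 1 of Algorithm 2 with $c=k$ and slack $\eta/3$. The columns are independent, and Lemma 7.2 gives $\|A-CC^\dagger A\|_F^2\le(1+\eta/3)(k+1)\tau_k$. Now apply Theorem 6.2 with $X=C$, $B=A$ and slack $\eta/3$. The claim follows from $(1+\eta/3)^2\le1+\eta$. ∎

## 8. Lower bound

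We show that unlimited sequential computation could improve Theorem 7.1 only by its slack when $c=r=k$ or $k=1$. When $c,r\gg k$, it could additionally gain only lower-order terms. The matrices are variants of the standard hard instances for column selection [DRVW06, BDM14, GS12]. On them, the losses from columns and from rows add.

**Theorem 8.1.** Let $c,r\ge k\ge1$ and $\theta>0$. There is a symmetric rational matrix $A$ with $\tau_k>0$ such that every choice of at most $c$ columns, at most $r$ rows and an arbitrary $U$ has
$$\|A-CUR\|_F^2\ge(1+k/c+k/r-\theta)\,\tau_k .$$
If $c=r=k$, there is such a matrix with the factor $2k+1-\theta$.

*Proof.* Let $Q=I-CC^\dagger$ and $Q'=I-R^\dagger R$. The best $U$ gives the error
$$\|A-(I-Q)A(I-Q')\|_F^2=\|QA\|_F^2+\|AQ'\|_F^2-\|QAQ'\|_F^2.\tag{8.1}$$
Below, $u=\mathbf 1/\sqrt n\in\mathbb R^n$, and $s\to0$ through positive rationals with $n$ fixed. There are finitely many choices of rows and columns, so all limits are uniform in that choice.

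*General budgets.* Let $A$ be block diagonal with $k$ copies of $D=uu^T+sI_n$. Then $\tau_k=k(n-1)s^2$, and (8.1) splits over the blocks. If some block receives no column or no row, the ratio tends to infinity.

Consider a block that receives a set $S$ of $a\ge1$ columns and a set of $b\ge1$ rows. Restrict $Q$ and $Q'$ to that block. The span of the chosen columns is the orthogonal sum of two parts: the zero-sum vectors supported on $S$, and the line through $(a/\sqrt n)\,u+s\mathbf 1_S$. Hence
$$Qu=-\frac{s\sqrt n}{a}\,Q\mathbf 1_S,\qquad \|Q\mathbf 1_S\|^2\to a-\frac{a^2}n .$$
Since $D^2=(1+2s)uu^T+s^2I$, we get
$$\|QD\|_F^2=s^2\,(n/a-1+n-a)+o(s^2).$$
The same holds for $\|DQ'\|_F^2$ with $b$ in place of $a$. Moreover,
$$\|QDQ'\|_F\le\|Qu\|\,\|Q'u\|+s\sqrt n=s\sqrt n+O(s^2).$$
So the block contributes at least $s^2(n+n/a+n/b-a-b-2)-o(s^2)$.

By Cauchy–Schwarz, the values $1/a$ sum over the blocks to at least $k^2/c$. Likewise, the values $1/b$ sum to at least $k^2/r$. The limiting ratio is therefore at least
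$$\frac{kn+nk^2/c+nk^2/r-c-r-2k}{k(n-1)} .$$
This tends to $1+k/c+k/r$ as $n\to\infty$.

*The case $c=r=k$.* Let $n=k+1$ and $A=I-(1-s)uu^T$, so that $\tau_k=s^2$. We may assume that exactly one column $j$ and one row $i$ are omitted.

Then $Q$ projects onto column $j$ of $A^{-1}$, and $Q'$ onto column $i$. Every column of $A^{-1}$ has squared norm $h=1-1/n+1/(ns^2)$. Every entry of $A^{-1}$ equals $1/(ns)+O(1)$. So (8.1) equals
$$\frac2h-\frac{\big((A^{-1})_{ji}\big)^2}{h^2}=(2n-1)s^2+o(s^2),$$
and $2n-1=2k+1$. ∎

In both examples the $k$th singular value is at least $1$, while $\tau_k\to0$. So no bounded ratio can be guaranteed with $\operatorname{rank}(U)<k$, and the rank in Theorem 7.1 is optimal as well.
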